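# Minimax Rates for Poisson Varying Coefficient Mediation Models with an Unbounded Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the unbounded mediators allowed in the generalized varying coefficient mediation model of Liu, Liao and Li, we determine how accurately its direct and indirect effects can be estimated at a point. We take a Poisson response, a binary exposure, and one mediator whose error density has a smooth upper tail of order $e^{-\lambda t}$. The mediator regression and the exposure probability are at least $1/2$-Hölder. If the mediator's coefficient at the point is at least $a\lambda$ with $a>1$, the Fisher information is infinite. For $\nu$-Hölder outcome coefficients, we show that the minimax exponent is then $a\nu/(2\nu+a)$ rather than $\nu/(2\nu+1)$, and we find the exact exponent of the logarithmic factor. For unequal smoothness, the minimax exponent has a second phase transition, beyond which a few close pairs of observations outperform averaging. When only the mediator equation is a spline model and the outcome coefficients are $\nu$-Hölder, the indirect effect is root-$n$ estimable if and only if $1/a+1/(2\nu)\le 1$. One of the two terms in its usual asymptotic variance then disappears.

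## 1 Introduction

Mediation analysis separates the effect of an exposure into a direct part and a part transmitted by a mediator. In the regression approach of Baron and Kenny (1986), the indirect part is a product of two coefficients. Liu, Liao and Li (2022) let these coefficients depend on an effect modifier and allowed an exponential family response. For this generalized varying coefficient mediation model (GVCMM), they obtained root-$n$ rates and normal limits, assuming that every coefficient function belongs to a fixed spline space.

They identified the unboundedness of the mediator as a main obstacle, since the earlier theory of Verhasselt (2014) requires bounded covariates. Their conditions ask only for second moments of the mediator error, and Poisson regression is one of their two examples. These features interact. Suppose the error is Laplace with tail $e^{-\lambda t}$ and the mediator's coefficient is $a\lambda$ with $a>1$. Then the information matrices in their Theorems 1 and 3 have infinite entries, so those theorems do not describe the attainable accuracy. A large mediator value produces a very large count, whose logarithm reveals the linear predictor almost without noise.

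Existing theory for varying coefficients concerns the regular case. Cai, Fan and Li (2000) studied local likelihood. Fan and Zhang (1999) showed that a smoother coefficient can retain its own rate in the presence of rougher ones. Minimax results for linear varying coefficient models include Klopp and Pensky (2015) and Benhaddou, Chokri and Pinschenat (2026). Rakshit and Guo (2024) treated high-dimensional Poisson mediation with constant coefficients.

Rates faster than that of Stone (1980) are known in other settings: exploding design densities (Gaïffas, 2005), small values of a density (Patschkowski and Rohde, 2016), and irregular one-sided errors (Jirak, Meister and Reiß, 2014). The last is the closest analogue, since its exponent has the same form as ours under equal smoothness. These problems involve one unknown function. Here the highly informative observations must also separate several functions from each other. To our knowledge, no minimax rate has been obtained for this situation.

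We give upper and lower bounds for a Poisson GVCMM with a binary exposure and one mediator with an exponential upper tail, under Conditions C1–C3 below. They have three consequences.

1. The minimax exponent depends on the size of the mediator's coefficient and can exceed $1/2$.
2. A rougher outcome coefficient slows the estimation of a smoother one by a power of $n$. We determine that power, including a second phase transition.
3. If the mediator equation remains a spline model, there is an exact threshold beyond which the root-$n$ rate for the indirect effect survives with a nonparametric outcome equation.

Our estimators use differencing, as in Yatchew (1997), and close pairs in a random design, as in variance estimation (Shen et al., 2020; Aronow and Lopatto, 2026). The lower bound shifts a prior with finite Fisher information, an idea familiar from the van Trees inequality (Gill and Levit, 1995). Its main new step is to construct a shift, depending on the design, that conceals the signal at the largest counts.

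Section 2 presents the model, estimators and theorems. Section 3 gives examples, Section 4 concludes, and Section 5 contains the proofs.

## 2 Modeling Procedures

We observe $n$ independent copies of $(u,x,m,y)$, with modifier $u\in[0,1]$ and exposure $x\in\{0,1\}$, where

$$
y\mid u,x,m\sim \operatorname{Poisson}\big[\exp\{\alpha_0(u)m+\alpha_1(u)x+\alpha_2(u)\}\big], \tag{1}
$$

$$
m=\gamma_1(u)x+\gamma_2(u)+\epsilon . \tag{2}
$$

The direct effect is $\alpha_1$ and the indirect effect is $\beta=\gamma_1\alpha_0$. We estimate them at a fixed $u_0\in(0,1)$.

The function $\alpha_0$ has Hölder smoothness $s_0>0$, and $\alpha_1,\alpha_2$ have smoothness $s_1>0$. The upper tail of $\epsilon$ is of order $e^{-\lambda t}$, and $\alpha_0(u_0)\ge a\lambda$. Unless stated otherwise, $a>1$. Put

$$
s=\min(s_0,s_1),\qquad \tau=\frac1{2\min(s,1)}+\frac2a,\qquad b=\max(1,1/\tau).
$$

### 2.1 Estimation Procedures

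Let $L=\log n$. Set $\ell=L$ if $s_0\le s_1$, and $\ell=1$ otherwise. Define

$$
N=(n^a\ell^2)^{1/(2s+a)},\qquad \sigma=\ell N^{-s},\qquad M=\lambda^{-1}\log(n/N),\qquad \tilde m=m-M .
$$

Then $M\asymp L$, and

$$
ne^{-\lambda M}=N,\qquad e^{a\lambda M}=\sigma^{-2},\qquad MN^{-s_0}+N^{-s_1}\asymp\sigma . \tag{3}
$$

Call an observation a *band observation* if $0\le\tilde m\le1$. There are of order $N$ of them. By (3), the noise in their log counts and the approximation error between neighbours are both $O(\sigma)$.

For a smoothness $S$ and an amplitude $B$, define $h$, $J=Nh$ and $\rho=\rho_b(S,B)$ by

$$
\rho=Bh^S=\sigma J^{-b/2}. \tag{4}
$$

Our rates for $\alpha_1(u_0)$ and $\alpha_0(u_0)$ are

$$
r_1(b)=\rho_b(s_1,1),\qquad 
r_0(b)=\begin{cases}\rho_b(s_0,1),&s_0>s_1,\\ N^{-s_0}+\rho_b(s_1,1/L),&s_0\le s_1.\end{cases}
$$

In place of $\log y$ we use $T(y)=\sum_{j=1}^y j^{-1}-\gamma_E$, where $\gamma_E$ is Euler's constant. Let $k=\lceil\max(s_0,s_1)\rceil-1$ and $g_x=M\alpha_0+\alpha_1x+\alpha_2$. The linear predictor in (1) is then $g_x(u)+\alpha_0(u)\tilde m$.

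**Local fit.** Given a location $u_*$ and an exposure group $x$, take the $2k+2$ band observations in that group nearest to $u_*$. Interpolate their values $T(y)$ by $\hat g_x(u)+q(u)\tilde m$, where $\hat g_x$ and $q$ are polynomials of degree at most $k$.

To improve on this fit, put $\chi(m)=m/M$ if $s_0\le s_1$, and $\chi(m)=1$ otherwise. For $m\ge M$, the variable $z=T(y)/\chi(m)$ satisfies

$$
z=g_0(u)+\theta(u)^Tv+\text{noise} \tag{5}
$$

in each of the following cases.

| Case | Observations | $\theta$ | $v$ | $(S,B)$ |
|---|---|---|---|---|
| (i) $s_0>s_1$ | $x=0$ | $\alpha_0$ | $\tilde m$ | $(s_0,1)$ |
| (ii) $s_0\le s_1$ | $x=0$ | $-\alpha_2/M$ | $\tilde m/\chi(m)$ | $(s_1,1/L)$ |
| (iii) $s_0\le s_1$ | all | $(-\alpha_2/M,\alpha_1)^T$ | $(\tilde m,x)^T/\chi(m)$ | $(s_1,1)$ |

Take $h,J,\rho$ from (4). In each case $J\to\infty$, $h$ is polynomially small, and $\theta/B$ has bounded Hölder norm of order $S$. We fit a polynomial $\hat\theta$ of degree at most $k$ on $[u_0,u_0+h]$ in one of two ways.

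**Averaging, for $\tau\ge1$.** Place $\lfloor J\rfloor$ consecutive cells of length $1/N$ in the window. Call a cell *full* if it contains at least $k+2$ eligible band observations, and retain the first $k+2$ by index. Choose a unit vector $(\omega_i)$, depending only on their modifiers, that annihilates polynomials of degree at most $k$. Minimize

$$
\sum_{\text{full cells}}\Big[\sum_i\omega_i\{z_i-\hat\theta(u_i)^Tv_i\}\Big]^2 .
$$

**Close pairs, for $\tau<1$.** Put $W=J^b$ and $M'=M+(a\lambda)^{-1}\log W$. Define three types of observation:

- type 0: $x=0$ and $m-M'\in[0,1]$;
- type 1: $x=0$ and $m-M'\in[2,3]$;
- type 2: $x=1$ and $m-M'\in[0,1]$.

Divide the window into $2k+1$ equal parts and retain the $k+1$ odd-numbered ones. In each, use the first half of the sample to select the pair of types 0 and 1 that is closest in $u$. In case (iii), also select the closest pair of types 0 and 2. For each selected pair $(i,i')$, compute the local fit $\hat g_0$ at $u_*=u_i$ from the second half. Then solve the square linear system

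$$
\hat\theta(u_i)^Tv_i-\hat\theta(u_{i'})^Tv_{i'}=z_i-z_{i'}-\hat g_0(u_i)+\hat g_0(u_{i'}). \tag{6}
$$

**Final estimates.** Evaluate all fits at $u_0$, with $u_*=u_0$ in the local fit. If $s_0>s_1$, use $\hat\alpha_0=\hat\theta$ from (i) and $\hat\alpha_1=\hat g_1-\hat g_0$. Otherwise use $\hat\alpha_0=\hat g_0/M+\hat\theta$ from (ii), and take $\hat\alpha_1$ from (iii). An undefined fit is set to zero. Finally, $\hat\beta=\hat\gamma_1\hat\alpha_0$, where $\hat\gamma_1$ is a local polynomial estimate, or the least squares estimate when (2) is a spline model.

### 2.2 Asymptotic Theory

The Hölder norm of order $S$ is the maximum of the sup norms of the derivatives of orders $0,\dots,\lceil S\rceil-1$ and the Hölder constant of the last one, with exponent $S-\lceil S\rceil+1$. Let $\mathcal H(S)$ be the ball of a fixed radius $A>\max(a,1)\lambda$. We use three conditions.

**C1.** The density of $u$ is bounded away from zero and infinity. The function $P(x=1\mid u)$ is $1/2$-Hölder and bounded away from zero and one.

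**C2.** The error $\epsilon$ is independent of $(u,x)$, with mean zero, finite variance, and a density $f$ with finite Fisher information for location. For all large $t$, $f(t)\asymp e^{-\lambda t}$ and $|f'(t)|\le Ce^{-\lambda t}$.

**C3.** We have $\alpha_0\in\mathcal H(s_0)$, $\alpha_1,\alpha_2\in\mathcal H(s_1)$, and $\gamma_1,\gamma_2\in\mathcal H(s_2)$ with $s_2\ge1/2$. Moreover, $\alpha_0(u_0)\ge a\lambda$.

Condition C2 covers Laplace, logistic and centred Gumbel errors. The Hölder classes in Condition C2 of Liu et al. (2022) correspond to $s_0=s_1>1/2$ and $s_2>1/2$.

Fix laws satisfying C1 and C2, and let $\mathcal P(a)$ be the set of models satisfying C3. A rate $r_n$ is *attainable* for a target $\psi$ if some estimator has error $O_p(r_n)$ uniformly over the class. It is a *lower bound* if, for some $c>0$,

$$
\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P(a)}P(|\hat\psi-\psi|\ge cr_n)\ge\tfrac14 .
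$$

**Theorem 1 (Convergence Rate).** *Under C1–C3 with $a>1$, the estimator $\hat\alpha_j(u_0)$ attains the rate $r_j(b)$, for $j=0,1$.*

The converse rests on two lemmas. Write $H$ for Hellinger distance and $\|\cdot\|_{H^r}$ for the $L_2$-Sobolev norm on $\mathbb R$. Call $b'$ *admissible* if $b'=b=1$ when $\tau>1$, or if $b'>b$ when $\tau\le1$.

**Lemma 1.** *For $r>s+1/2$ and $c>0$, there is a random function $G$ on $\mathbb R$, with Hölder norm of order $s$ at most $c$, such that*

$$
H\{\operatorname{law}(G+D),\operatorname{law}(G)\}\le C\|D\|_{H^r}\qquad\text{for all } D\in C_c^\infty(\mathbb R).
$$

**Lemma 2.** *Assume C1 and C2, let $a>1$, let $\gamma_1,\gamma_2$ be constant, and let $b'$ be admissible. Put $t_i=N(u_i-u_0)$ and $w_i=\exp(a\lambda\tilde m_i)$. There is $r>s+1/2$ with the following property. If $J=J_n\ge1$ and $d_i=d_n(u_i,x_i,m_i)$ satisfies $|d_i|\le C(1+|\tilde m_i|)1\{|t_i|\le J\}$, then*

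$$
\mathcal E:=\inf_{D\in C_c^\infty}\Big[\|D\|_{H^r}^2+\sum_iw_i\{d_i-\chi(m_i)D(t_i)\}^2\Big]=O_p(J^{b'}).
$$

*When $J=1$, also $\sum_iw_id_i^2=O_p(1)$.*

**Theorem 2 (Lower Bound).** *Under C1–C3 with $a>1$, the rate $r_j(b')$ is a lower bound for $\alpha_j(u_0)$, for $j=0,1$ and every admissible $b'$. This holds even if the law of $(u,x,m)$ is known, with $\gamma_1\equiv A$ and $\gamma_2\equiv0$.*

For $\tau>1$, the two theorems agree up to a constant. For every $\tau$, they show that the minimax exponent of $n^{-1}$ for $\alpha_j(u_0)$ is

$$
\boxed{\ \kappa_j=\frac{a}{2s+a}\cdot\frac{s_j(2s+b)}{2s_j+b}\ },\qquad j=0,1. \tag{7}
$$

Since $b<a$, we have $\kappa_j<as_j/(2s_j+a)$ whenever $s_j>s$. Thus the smoother coefficient loses a power of $n$ because of the rougher one.

If $s_0=s_1=\nu$, the rates become

$$
r_1(b)=n^{-\frac{a\nu}{2\nu+a}}L^{\frac{2\nu}{2\nu+b}-\frac{2\nu}{2\nu+a}},\qquad
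r_0(b)\asymp n^{-\frac{a\nu}{2\nu+a}}L^{\frac{(2\nu-b)_+}{2\nu+b}-\frac{2\nu}{2\nu+a}}. \tag{8}
$$

Theorem 2 shows that these exponents of $L$ are also optimal, for every $a>1$.

We now turn to the indirect effect.

**Theorem 3 (Indirect Effect).** *Under C1–C3 with $a>1$, the rate $r_0(b)+n^{-s_2/(2s_2+1)}$ is attainable for $\beta(u_0)$. Replacing $b$ by any admissible $b'$ gives a lower bound.*

**Theorem 4 (Root-$n$ Threshold).** *Assume C1–C3 with any $a>0$, and restrict $\gamma_1,\gamma_2$ to a fixed cubic spline space.*

*(a) The rate $n^{-1/2}$ is attainable for $\beta(u_0)$ if and only if $a>1$ and $\kappa_0\ge1/2$. When $s_0=s_1=\nu$, this condition is*

$$
\frac1a+\frac1{2\nu}\le1. \tag{9}
$$

*(b) Let $s_0=s_1=\nu$ and let (9) hold. Write $V(u_0)$ for the limiting variance of $\sqrt n\{\hat\gamma_1(u_0)-\gamma_1(u_0)\}$ under least squares. Then*

$$
\sqrt n\{\hat\beta(u_0)-\beta(u_0)\}\overset{D}{\to}\mathcal N\{0,\alpha_0(u_0)^2V(u_0)\}.
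$$

*(c) Let $s_0=s_1=\nu$ and require $\alpha_0\ge a\lambda$ on all of $[0,1]$. A uniform bound $\|\hat\beta-\beta\|_{L_2}^2=O_p(1/n)$ is achievable if (9) holds strictly, and is impossible if (9) fails.*

Part (c) extends the rate in Theorem 2 of Liu et al. (2022) to a nonparametric outcome equation. The variance in (b) is the first of the two terms in their Theorem 3. It is the variance that least squares would give if $\alpha_0$ were known.

## 3 Examples

*Example I (Equal smoothness).* Let $s_0=s_1=2$. The minimax exponent for the direct effect is $2a/(4+a)$. With a spline mediator equation, root-$n$ estimation of $\beta(u_0)$ is possible exactly when $a\ge4/3$. At $a=4/3$, the minimax rate for $\alpha_0(u_0)$ is $n^{-1/2}L^{-3/20}$, while that for $\alpha_1(u_0)$ is $n^{-1/2}L^{1/20}$. At this value the indirect effect is root-$n$ estimable and the direct effect is not.

*Example II (Rougher direct effect).* Let $s_0=2$ and $s_1=1$. Then

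$$
\kappa_0=\frac{6a}{5(a+2)}\quad(1<a\le4),\qquad \kappa_0=\frac{4a}{3a+8}\quad(a\ge4).
$$

The change at $a=4$ is the passage from averaging to close pairs. The threshold in Theorem 4(a) moves to $a=10/7$.

The following table compares $\kappa_0$ in the two examples.

| $a$ | $\downarrow1$ | $4/3$ | $2$ | $4$ | $8$ | $\uparrow\infty$ |
|---|---|---|---|---|---|---|
| Example I | $2/5$ | $1/2$ | $2/3$ | $1$ | $4/3$ | $2$ |
| Example II | $2/5$ | $12/25$ | $3/5$ | $4/5$ | $1$ | $4/3$ |

## 4 Conclusion

For the Poisson GVCMM under C1–C3, the ratio of the mediator's coefficient to its tail rate governs the attainable accuracy. We have found the minimax exponents when this ratio exceeds one, and the exact range in which a spline outcome equation is unnecessary for pointwise root-$n$ estimation of the indirect effect.

The results have limits. In this regime the counts have infinite mean after averaging over the mediator, and the gain relies on the Poisson conditional variance. The estimators are designed to establish rates and use $a$, $\lambda$ and the smoothness indices. When $\tau\le1$, our bounds match only within a factor $n^\varepsilon$ for every $\varepsilon>0$, or $L^\varepsilon$ under equal smoothness. Continuous exposures and multiple mediators are not covered.

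## 5 Technical Proofs of the Main Results

Constants $c,C$ do not depend on $n$ or on the coefficient functions. By *intensity* we mean $n$ times the density of one observation. By C1, C2 and (3), each exposure group has intensity

$$
\asymp e^{-\lambda\tilde m}\quad\text{in the coordinates }(Nu,\tilde m),\qquad \tilde m\ge0. \tag{10}
$$

We also use negative association of multinomial counts (Joag-Dev and Proschan, 1983). It implies that increasing events determined by disjoint sets of counts are negatively correlated, and that the probability that none occurs is at most the product of their complementary probabilities.

### 5.1 Proof of Theorem 1

**The transformed counts.** If $y$ is Poisson with mean $\mu\ge1$, then

$$
ET(y)=\int_0^\mu\frac{1-e^{-t}}t\,dt-\gamma_E=\log\mu+\int_\mu^\infty\frac{e^{-t}}t\,dt .
$$

The bias is therefore at most $e^{-\mu}$. The Poisson Poincaré inequality gives

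$$
\operatorname{Var}T(y)\le\mu E\{T(y+1)-T(y)\}^2=\mu E(y+1)^{-2}\le2/\mu.
$$

With probability tending to one, all observations used have $M\le m\le CL$ and lie within a polynomially small distance of $u_0$. There $\alpha_0(u)\ge a\lambda-o(1/L)$, so $\mu\ge c\sigma^{-2}e^{a\lambda\tilde m}$. Given all $(u_i,x_i,m_i)$, the noise terms are independent, with variance at most $C\sigma^2e^{-a\lambda\tilde m}$. Their bias is smaller than every power of $1/n$. No selection rule uses the responses.

**The local fit.** Use the coordinate $t=N(u-u_*)$, where $|u_*-u_0|\le h$. By (10), the selected points lie in $[-K,K]\times[0,1]$ with probability arbitrarily close to one when $K$ is large.

The interpolation determinant is a nonzero polynomial in these points. The expected number of $(2k+2)$-tuples in the rectangle with determinant smaller than $\delta$ in absolute value is at most a constant times the Lebesgue measure of that set of tuples. This measure tends to zero with $\delta$. Hence the inverse interpolation matrix is $O_p(1)$.

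Let $\bar g_x$ be obtained from $g_x$ by replacing each $\alpha_j$ with its Taylor polynomial at $u_*$. By (3), the Taylor remainders of $g_x$ and $\alpha_0$ at the selected points are $O_p(\sigma)$, as is the noise. Consequently, uniformly in $u_*$,

$$
\text{the coefficients of }\hat g_x-\bar g_x\text{, as a polynomial in }t,\text{ are }O_p(\sigma). \tag{11}
$$

We next prove that $\hat\theta(u_0)-\theta(u_0)=O_p(\rho)$. Let $\mathbf p(u)=[\{(u-u_0)/h\}^j]_{j=0}^k$. Let $\vartheta$ be the coefficient vector, in this basis, of the Taylor polynomial of $\theta$ at $u_0$. On the window, its remainder $R$ satisfies

$$
|R(u)|\le C\rho,\qquad |R(u)-R(u')|\le C\rho\,(|u-u'|/h)^{\min(S,1)}. \tag{12}
$$

**Averaging.** Here $b=1$. For a full cell $I$, put

$$
V_I=\sum_i\omega_iv_i\otimes\mathbf p(u_i),\qquad \Gamma_I=\sum_i\omega_ig_0(u_i).
$$

Then $V_I$ is bounded and $\Gamma_I=O(\sigma)$ by (3). By (5) and (12),

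$$
\sum_i\omega_iz_i=V_I^T\vartheta+\Gamma_I+O(\rho)+\zeta_I,
$$

where, given the design, the $\zeta_I$ are independent and centred, with variance $O(\sigma^2)$.

Let $\mathcal F$ record the indices and modifiers of the eligible band observations. Given $\mathcal F$, their pairs $(\tilde m,x)$ are independent, with densities on the eligible set proportional to

$$
P(x\mid u)\,e^{\lambda M}f\{M+\tilde m-\gamma_1(u)x-\gamma_2(u)\}.
$$

By C1–C3, these densities are bounded above and below, and are uniformly $1/2$-Hölder in $u$. Also $\chi=1+O(1/L)$ on the band. Thus the eigenvalues of $\operatorname{Cov}(v_i\mid\mathcal F)$ are bounded below, and $E(v_i\mid\mathcal F)$ varies by $O(N^{-1/2})$ within a cell. Since $\sum_i\omega_i\mathbf p(u_i)=0$, we obtain $E(V_I\mid\mathcal F)=O(N^{-1/2})$. The $\Gamma_I$ are $\mathcal F$-measurable, and $J\le N$, so

$$
\sum_IV_I(\Gamma_I+\zeta_I)=O_p(J\sigma N^{-1/2}+\sigma J^{1/2})=O_p(\sigma J^{1/2}).
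$$

It remains to bound the Gram matrix. Each cell is full with probability at least $c$, and these events are negatively correlated. Let $u_I$ be the midpoint of $I$. The matrix $\sum_{I\text{ full}}\mathbf p(u_I)\mathbf p(u_I)^T$ has an expectation with smallest eigenvalue at least $cJ$. Its entries have variance $O(J)$, because $\mathbf p\ge0$ on the window.

Now use $\mathbf p(u_i)=\mathbf p(u_I)+O(1/J)$, $\sum_i\omega_i^2=1$, and the covariance bound. They show that $\sum_IE(V_IV_I^T\mid\mathcal F)$ has smallest eigenvalue at least $cJ$ with probability tending to one. The actual Gram matrix differs from this by $O_p(J^{1/2})$. The least squares formula gives

$$
\hat\vartheta-\vartheta=O_p(\sigma J^{-1/2}+\rho)=O_p(\rho).
$$

**Close pairs.** Here $J=W^\tau$. Put $\delta=W^{-1/\{2\min(s,1)\}}$. In the coordinate $Nu$, each type has intensity of order $W^{-1/a}$.

Cut a retained part of the window into intervals of length $K\delta$ in this coordinate. For fixed $K$ and large $n$, each contains both required types with probability at least $c(K\delta W^{-1/a})^2$. There are at least $cJ/(K\delta)$ intervals, and $J\delta W^{-2/a}=1$. By negative association, the probability that none contains both types is at most $e^{-cK}$. Every selected pair therefore satisfies $N|u_i-u_{i'}|=O_p(\delta)$.

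By (3) and (11), the increment of $g_0-\hat g_0$ across a pair is

$$
O_p(\sigma\delta^s+\sigma\delta)=O_p(\sigma W^{-1/2})=O_p(\rho).
$$

The noise at the pair is also $O_p(\sigma W^{-1/2})$. Moreover, $|v_i-v_{i'}|=O(1)$ and $|v_i|=O(\log J)$. Hence (12) gives

$$
R(u_i)^Tv_i-R(u_{i'})^Tv_{i'}=O(\rho)+O_p(\rho J^{-\min(S,1)}\log J)=O_p(\rho).
$$

Thus $\vartheta$ solves (6) with residual $O_p(\rho)$.

The rows of that system are $(v_i-v_{i'})\otimes\mathbf p(u_i)+o_p(1)$. On $[M,CL]$, both $\chi(m)$ and the derivative of $\tilde m/\chi(m)$ are of order one. For types 0 and 1, the first coordinate of $v_i-v_{i'}$ is therefore bounded away from zero, and the second, if present, vanishes. For types 0 and 2, the second coordinate is bounded away from zero. The leading matrix is block triangular. Its diagonal blocks are Vandermonde matrices at separated nodes, with rows multiplied by factors of order one. Its inverse is bounded, so again $\hat\vartheta-\vartheta=O_p(\rho)$.

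**Completion.** If $s_0>s_1$, case (i) gives $r_0(b)$. Since $\alpha_1=g_1-g_0$, (11) gives the rate $\sigma=N^{-s_1}=r_1(b)$ for $\alpha_1$.

If $s_0\le s_1$, case (iii) gives $r_1(b)$. In case (ii), $\alpha_0=g_0/M+\theta$, so its estimation error is $O_p\{\sigma/M+\rho_b(s_1,1/L)\}=O_p\{r_0(b)\}$. ∎

### 5.2 Proof of Lemma 1

Take a compactly supported orthonormal wavelet basis $\{\psi_{jl}:j\ge0\}$ of regularity greater than $r$, with the scaling functions included at level zero. The wavelet characterization of Sobolev spaces (Meyer, 1992) states that

$$
\sum_{j,l}2^{2jr}\langle D,\psi_{jl}\rangle^2\asymp\|D\|_{H^r}^2 .
$$

Let the $\xi_{jl}$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, and set $G=c_1\sum_{j,l}2^{-jr}\xi_{jl}\psi_{jl}$. Level $j$ has Hölder norm at most $Cc_12^{j(s+1/2-r)}$. These bounds are summable, so a small $c_1$ gives the required norm.

The square root of the coefficient density has a square integrable derivative. Shifting one coefficient by $t$ therefore costs at most $Ct^2$ in squared Hellinger distance. Adding $D$ shifts $\xi_{jl}$ by $2^{jr}\langle D,\psi_{jl}\rangle/c_1$. Subadditivity of squared Hellinger distance over products completes the proof. ∎

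### 5.3 Proof of Lemma 2

Put $p=1/b'$, so that $p\le1$ and $p<\tau$. Choose $\varepsilon>0$ small, and set $r=s+\varepsilon+1/2$ and $\bar s=\min(s+\varepsilon,1)$. We can then write

$$
p=p_1+p_2,\qquad 0<p_1<\frac1a,\qquad 0<p_2<\frac1{2\bar s}+\frac1a .
$$

Fix a smooth $\varphi$ supported in $[-1,1]$, with $0\le\varphi\le1$ and $\varphi(0)=1$. Call an observation *high* if $\tilde m_i>0$, and *low* otherwise. We will construct $D$ from the high observations alone.

**Low observations.** For every real $t$, we have $P(\tilde m>t\mid u)\le C(N/n)e^{-\lambda t}$. Since $a>1$,

$$
\frac nN\,E\{w(1+\tilde m^2)1(\tilde m\le0)\mid u\}\le C\sum_{j\ge0}(1+j)^2e^{-(a-1)\lambda j}\le C.
$$

Also $|\chi(m)|\le1+|\tilde m|$. Given the high observations, the others are independent draws conditioned on being low, an event of probability at least $1/2$. Their contribution to the criterion thus has conditional mean at most

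$$
C(J+\|D\|_{L_2}^2). \tag{13}
$$

When $J=1$, (10) shows that the number of high observations with $|t_i|\le1$ and their values $\tilde m_i$ are $O_p(1)$. Taking $D=0$ proves the last assertion of the lemma.

**One high observation.** With probability tending to one, $\max_im_i\le2L/\lambda$, so $1\le\chi(m_i)\le C$ for all high observations. For these observations put $q_i=d_i/\chi(m_i)$. In view of (13), it suffices to make

$$
Q(D,q)=\|D\|_{H^r}^2+\sum_{i\text{ high}}w_i\{q_i-D(t_i)\}^2
$$

of order $O_p(J^{b'})$. This is a nonnegative quadratic form in $(D,q)$.

For a high observation $i$, let $\mathcal A_i$ be the set of other high observations with $|t_l-t_i|\le1$. For $l\in\mathcal A_i$, put

$$
X_{il}=\min(w_l,\ |t_l-t_i|^{-2\bar s})\ge1 .
$$

Write $\mathbf 1_i$ for the $i$th unit vector. We claim that some smooth $D_i$, supported in $[t_i-1,t_i+1]$, satisfies

$$
Q(D_i,\mathbf 1_i)\le C\min\Big\{w_i,\ \prod_{l\in\mathcal A_i}(CX_{il})\Big\}. \tag{14}
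$$

The choice $D_i=0$ gives the first bound. For the second, let $\mathcal Z$ consist of those $l\in\mathcal A_i$ for which $|t_l-t_i|^{-2\bar s}\le w_l$. If $\bar s=1$, take

$$
D_i(t)=\varphi(t-t_i)\prod_{l\in\mathcal Z}\frac{t-t_l}{t_i-t_l}.
$$

On the support, the derivatives of $\prod_{l\in\mathcal Z}(t-t_l)$ up to order $\lceil r\rceil$ are bounded by $C3^{|\mathcal Z|}$. If $\bar s<1$, take $D_i(t)=\varphi\{(t-t_i)/\delta_i\}$, where $\delta_i=\min_{l\in\mathcal Z}|t_l-t_i|$, or $\delta_i=1$ if $\mathcal Z$ is empty. Its squared Sobolev norm is at most $C\delta_i^{1-2r}=C\delta_i^{-2\bar s}$.

In both cases $D_i(t_i)=1$, $D_i(t_l)=0$ for $l\in\mathcal Z$, and

$$
\|D_i\|_{H^r}^2+\|D_i\|_\infty^2\le C\prod_{l\in\mathcal Z}(CX_{il}).
$$

The remaining neighbours have $X_{il}=w_l\ge1$. Including their contribution multiplies this bound by at most

$$
1+\sum_{l\in\mathcal A_i\setminus\mathcal Z}w_l\le\prod_{l\in\mathcal A_i\setminus\mathcal Z}(2X_{il}).
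$$

This proves (14).

**All high observations.** Set $D=\sum_iq_iD_i$, and group the summands by the unit interval containing $t_i$. The supports of the groups have bounded overlap. Hence $Q(D,q)$ is at most a constant times the sum of its values on the groups. For fractional $r$, this follows from the equivalent Sobolev norm defined by differences at distance at most one. Each group containing $i$ has at most $2^{|\mathcal A_i|}$ members, so Cauchy–Schwarz gives

$$
Q(D,q)\le C\sum_i2^{|\mathcal A_i|}q_i^2\,Q(D_i,\mathbf 1_i).
$$

Use subadditivity of $t\mapsto t^p$ and the inequality $\min(w,X)^p\le w^{p_1}X^{p_2}$. By (14),

$$
Q(D,q)^p\le C\sum_{i\text{ high},\ |t_i|\le J}(1+\tilde m_i)^{2p}\,w_i^{p_1}\prod_{l\in\mathcal A_i}(CX_{il}^{p_2}). \tag{15}
$$

Given observation $i$, the other observations are independent. For each of them and every $z\ge1$, (10) gives

$$
P(l\in\mathcal A_i,\ X_{il}\ge z\mid\text{observation }i)\le\frac Cn\,z^{-1/(2\bar s)-1/a}.
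$$

By the choice of $p_2$, the product in (15) has conditional mean at most $(1+C/n)^{n-1}\le e^C$. Since $ap_1<1$, a second use of (10) yields

$$
E\,Q(D,q)^p\le CJ\int_0^\infty(1+t)^{2p}e^{-(1-ap_1)\lambda t}\,dt\le CJ.
$$

Thus $Q(D,q)=O_p(J^{b'})$. Together with (13) and $b'\ge1$, this proves the lemma. ∎

### 5.4 Proof of Theorem 2

Fix $\gamma_1\equiv A$ and $\gamma_2\equiv0$, so that the design $(u_i,x_i,m_i)_{i\le n}$ has the same law under all hypotheses. Start from

$$
\alpha_0\equiv\bar\alpha:=a\lambda+1/L,\qquad \alpha_1\equiv\alpha_2\equiv0.
$$

Take $r$ from Lemma 2 and $G$ from Lemma 1, with a small Hölder norm. If $s_0\le s_1$, add $(\sigma/M)G\{N(u-u_0)\}$ to $\alpha_0$. Otherwise add $\sigma G\{N(u-u_0)\}$ to $\alpha_2$. This defines the null prior.

Define $h,J,\rho$ by (4) with $b'$ in place of $b$, using the choices of $(S,B)$ below. Each gives $J\ge1$. Put $\varphi_h(u)=\varphi\{(u-u_0)/h\}$. For a small $c_0>0$, the alternative prior makes one further change.

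- For the target $\alpha_1$, take $(S,B)=(s_1,1)$ and add $c_0\rho\varphi_h$ to $\alpha_1$. Set $d_i=\varphi_h(u_i)x_i$.
- For the target $\alpha_0$, take $(S,B)=(s_0,1)$ if $s_0>s_1$, and $(s_1,1/L)$ otherwise. Add $c_0\rho\varphi_h$ to $\alpha_0$ and subtract $Mc_0\rho\varphi_h$ from $\alpha_2$. Set $d_i=\varphi_h(u_i)\tilde m_i$.

In the second construction, $\rho\le h^{s_0}$ and $M\rho\le Ch^{s_1}$. All perturbations are polynomially small in sup norm. Hence, for small $c_0$ and large $n$, both priors are supported on $\mathcal P(a)$, and $\alpha_0\ge a\lambda$ everywhere. Under hypothesis $j\in\{0,1\}$, the linear predictor is

$$
\eta_i^{j,G}=\bar\alpha m_i+\sigma\chi(m_i)G(t_i)+jc_0\rho d_i .
$$

Condition on a design with $\max_im_i\le2L/\lambda$, and let $P_0,P_1$ be the two mixture laws of the responses. Fix any $D\in C_c^\infty$, which may depend on the design. Let $P_D$ be the null mixture with $G+D$ in place of $G$. It serves only as an intermediate probability law. Lemma 1 and data processing give $H(P_0,P_D)\le C\|D\|_{H^r}$.

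Suppose that $\|D\|_{H^r}\le1$, so that $\|D\|_\infty\le C$. Both $\eta_i^{0,G+D}$ and $\eta_i^{1,G}$ then have bounded intercepts and slopes in $[a\lambda,a\lambda+2/L]$. Their exponentials are at most $Ce^{a\lambda m_i}=Cw_i/\sigma^2$. For Poisson laws,

$$
H^2\{\operatorname{Poisson}(e^\eta),\operatorname{Poisson}(e^{\eta'})\}\le\max(e^\eta,e^{\eta'})(\eta-\eta')^2 .
$$

Apply this to $P_D$ and $P_1$, using subadditivity over observations and convexity over $G$. The triangle inequality gives

$$
H^2(P_0,P_1)\le C\Big[\|D\|_{H^r}^2+\sum_iw_i\Big\{\frac{c_0\rho}\sigma d_i-\chi(m_i)D(t_i)\Big\}^2\Big]. \tag{16}
$$

If $\|D\|_{H^r}>1$, this inequality holds trivially with $C\ge2$.

Minimizing over $D$ bounds (16) by $Cc_0^2(\rho/\sigma)^2\mathcal E$. By (4) and Lemma 2, $(\rho/\sigma)^2\mathcal E=J^{-b'}\mathcal E=O_p(1)$, and this variable does not depend on $c_0$. For small $c_0$, averaging over the design shows that the two joint mixtures eventually have total variation distance at most $1/2$. Every test then has an error probability of at least $1/4$ under one of them.

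The target values under the two priors differ by exactly $c_0\rho$, except when the target is $\alpha_0$ and $s_0\le s_1$. This proves all other cases. In the remaining case, $G$ changes the target by $O(N^{-s_0})$. If $\rho N^{s_0}\to\infty$, the target values are still separated by $c_0\rho/2$, which gives the lower bound $r_0(b')$.

Otherwise $\rho N^{s_0}$ is bounded, because it is a product of powers of $n$ and $L$. It then suffices to prove the bound $N^{-s_0}$. Omit $G$, and compare

$$
\alpha_0\equiv\bar\alpha\qquad\text{with}\qquad\alpha_0(u)=\bar\alpha+c_0N^{-s_0}\varphi\{N(u-u_0)\}. \tag{17}
$$

With $d_i=\varphi(t_i)m_i/L$, the Poisson bound above gives conditional squared Hellinger distance at most $Cc_0^2\sum_iw_id_i^2$. The last assertion of Lemma 2 completes the proof. ∎

### 5.5 Proofs of Theorems 3 and 4

We use the identity

$$
\hat\beta-\beta=\alpha_0(\hat\gamma_1-\gamma_1)+\hat\gamma_1(\hat\alpha_0-\alpha_0). \tag{18}
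$$

**Theorem 3.** In each exposure group, fit (2) by local polynomial least squares with bandwidth $h_2=n^{-1/(2s_2+1)}$. By C1, the normalized Gram matrices have bounded inverses with probability tending to one. The bias is $O(h_2^{s_2})$ and the variance is $O\{(nh_2)^{-1}\}$. Theorem 1 and (18) give the upper bound.

Theorem 2, with $\gamma_1\equiv A$, gives the lower bound $r_0(b')$. For the other term, fix $\alpha_0\equiv a\lambda$, and compare $\gamma_1=0$ with $\gamma_1=c_0h_2^{s_2}\varphi_{h_2}$. The conditional law of $y$ is unchanged. Since $f$ has finite Fisher information, the squared Hellinger distance between the samples is at most $Cc_0^2nh_2^{2s_2+1}=Cc_0^2$. This gives the lower bound $h_2^{s_2}$. The larger of the two bounds is at least half their sum.

**Theorem 4(a) and (b).** Least squares in the fixed spline space is uniformly root-$n$ consistent and asymptotically normal. Suppose first that $a>1$. If $\kappa_0>1/2$, then $r_0(b)=o(n^{-1/2})$. If $\kappa_0=1/2$, there are three cases.

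- When $s_0>s_1$, we have $r_0(b)=n^{-1/2}$.
- When $s_0<s_1$, we have $r_0(b)\asymp N^{-s_0}=o(n^{-1/2})$.
- When $s_0=s_1=\nu$, equality in (9) implies $\nu>1/2$ and $\tau>1$. By (8),

$$
r_0(b)\asymp n^{-1/2}L^{-(2\nu-1)/\{2\nu(2\nu+1)\}}=o(n^{-1/2}).
$$

Sufficiency in (a), and the limit in (b), now follow from (18) and Slutsky's theorem.

If $\kappa_0<1/2$, choose an admissible $b'$ sufficiently close to $b$. Then $\sqrt n\,r_0(b')\to\infty$. The priors in Theorem 2 have constant mediator coefficients, so they lie in the restricted class. If $a\le1$, the class contains the corresponding class for every $a'$ slightly above one. As $a'\downarrow1$, (7) tends to $s_0/(2s_0+1)<1/2$ for $j=0$. This proves necessity.

**Theorem 4(c).** Divide $[0,1]$ into $K=\lceil N/L^2\rceil$ equal cells. In each, use the band observations with $x=0$ to regress $T(y)$ on $(1,\tilde m)$ times rescaled monomials of degree at most $k$. Estimate $\alpha_0$ by the polynomial multiplying $\tilde m$.

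By (10) and Bernstein's inequality, with probability tending to one all cell counts are at most $CL^2$ and all Gram matrices have smallest eigenvalue at least $cL^2$. On this event, the conditional mean squared error is $O(L^2K^{-2\nu}+\sigma^2)$, uniformly in $u$. This is $n^{-2\kappa_0}$ times a power of $L$, and is $o(1/n)$ when (9) is strict. Equation (18) gives the upper bound.

If (9) fails, we may assume $a>1$ by passing to a subclass as above. Place $\lfloor N/2\rfloor$ disjoint copies of the bump in (17) on $[0,1]$, each either present or absent. The calculation following (17) is uniform in the bump's location and in the other choices. Neighbouring models therefore have total variation distance at most $1/2$.

By Assouad's lemma (Tsybakov, 2009), every procedure misclassifies an expected fraction of at least $1/4$ of the bumps under some model. That fraction exceeds $1/8$ with probability at least $1/8$. Classify each bump by its $L_2$ distance from $\hat\beta$. It follows that $\|\hat\beta-\beta\|_{L_2}^2\ge cN^{-2\nu}$ with probability at least $1/8$. Since $nN^{-2\nu}\to\infty$, the proof is complete. ∎
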